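\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Oc}{O_f^{\mathrm{Comp}}}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Optimal Gradient Estimation by Comparisons}
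\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Zhang, Wang, Zhang, and Li proved that a randomized algorithm can find the gradient direction of a smooth $f\colon\R^n\to\R$ within error $\varepsilon$ from $O(n\log(1/\varepsilon))$ comparisons of function values, and that this is optimal. We give a half-page proof of the upper bound that uses no probability. The idea is to measure every coordinate of the gradient in units of the mean absolute coordinate. The resulting algorithm is deterministic and makes at most $n\log_2(1/\varepsilon)+7n$ queries, while every classical algorithm needs $(n-1)\log_2(1/\varepsilon)$. We also give short proofs of their $O(1)$-query gradient test and their $O(\log(n/\varepsilon))$-query quantum estimator.
\end{abstract}

\section{Introduction}
Many optimization methods need only the direction of the gradient. They can therefore run on very weak feedback, such as a user's preference between two candidates. This feedback is modeled by a comparison oracle for $f\colon\R^n\to\R$, that is, a map $\Oc\colon\R^n\times\R^n\to\{-1,1\}$ with
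\begin{equation}\label{eq:oracle}
\Oc(\x,\y)\cdot\bigl(f(\x)-f(\y)\bigr)\ge 0 .
\end{equation}

Karabag, Neary, and Topcu~\cite{KNT} recovered the gradient direction from this oracle at a cost roughly quadratic in $n$. Zhang and Li~\cite{ZL} lowered the cost to $O(n\log(n/\varepsilon))$. They find the signs of the coordinates, select a largest coordinate, and locate the ratio of every other coordinate to it by binary search. The recent deterministic estimators in~\cite{SX,RM} have the same complexity.

For linear $f$ the task amounts to learning a halfspace from membership queries. Chen, Hassani, and Karbasi~\cite{CHK} reduce it to $n-1$ planar searches. Their Theorem~2 requires accuracy of order $\varepsilon/n$ in each search, which again gives $O(n\log(n/\varepsilon))$ queries; see also~\cite[Lemma 30]{BJKM}. Rates close to $n\log(1/\varepsilon)$ are known in related models from margin-based active learning~\cite{BL}, point location~\cite{HKLM}, and adaptive one-bit sensing~\cite{BFNPW}. Those algorithms are randomized, and their analyses use tools such as uniform convergence and random hyperplane tessellations.

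Tao, Zhang, Wang, Zhang, and Li~\cite[Theorems 3 and 5]{TZWZL} determined the complexity in the comparison model to be $\Theta(n\log(1/\varepsilon))$. This is the main theorem that we reprove. To remove the factor $\log n$, they first use a Haar-random basis to find a unit vector having constant overlap with the gradient direction. The analysis of that step rests on a conditional expectation on the sphere. They then change basis, bracket each coordinate ratio by doubling, and refine it by binary search. Independent repetitions reduce the failure probability.

Our observation is that constant overlap is not needed. The vector of coordinate signs is already a good enough reference, even though its normalized overlap with the gradient direction can be as small as $1/\sqrt n$.

\paragraph{Main results.}
We consider the two problems of~\cite{TZWZL}. In both, $f$ is $L$-smooth, and the algorithm is given $L$, $\gamma>0$, $\varepsilon\in(0,1/\sqrt2)$, and a point $\x$ with $\|\nabla f(\x)\|\ge\gamma$. Write $\g=\nabla f(\x)/\|\nabla f(\x)\|$.

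\begin{problem}[Gradient estimation]\label{prob:est}
Find a unit vector $\h$ with $\|\h-\g\|\le\varepsilon$.
\end{problem}

\begin{problem}[Gradient testing]\label{prob:test}
For a given unit vector $\vv$, answer Yes if $\|\g-\vv\|\le\varepsilon$ and No if $\|\g-\vv\|>2\varepsilon$.
\end{problem}

Our main contribution is the proof of Theorem~\ref{thm:est}, which solves Problem~\ref{prob:est} deterministically with at most $n\log_2(1/\varepsilon)+7n$ queries for every $n\ge1$. It uses only Taylor's inequality, binary search, and $1\le\|\g\|_1\le\sqrt n$. The whole argument is in Sections~\ref{sec:prelim}--\ref{sec:est}. The sign test and the search for coordinate ratios come from~\cite{KNT,ZL}, and the idea of bounding the total cost of the searches, rather than each one, comes from~\cite{TZWZL}. The new ingredient is the choice of reference, which we have not seen used for this problem.

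The remaining sections prove the matching lower bound and the other upper bounds of~\cite{TZWZL}; see Table~\ref{tab:main}. We do not revisit their lower bounds for deterministic testing and quantum estimation.

\begin{table}[ht]
\centering\small
\caption{Query bounds. The failure probability is $\eta$ where shown, and $1/3$ for the other randomized bounds.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
& Ref.~\cite{TZWZL} & This paper\\
\midrule
Estimation & $O(n\log\frac1\varepsilon\log\frac1\eta)$ & $n\log_2\frac1\varepsilon+7n$, deterministic (Theorem~\ref{thm:est})\\[2pt]
Estimation, lower bound & $\Omega(n\log\frac1\varepsilon)$ & $(n-1)\log_2\frac1\varepsilon$ (Theorem~\ref{thm:lower})\\[2pt]
Testing, randomized / deterministic & $O(1)$ / $O(n)$ & $500$ / $10n$ (Theorem~\ref{thm:test})\\[2pt]
Quantum estimation & $O(\log\frac n\varepsilon\log\frac1\eta)$ & the same (Theorem~\ref{thm:quantum})\\
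\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $\e_1,\dots,\e_n$ for the standard basis. A function is $L$-smooth, where $L>0$, if its gradient is $L$-Lipschitz. Integrating the gradient along a segment gives Taylor's inequality
\begin{equation}\label{eq:taylor}
|f(\x+\y)-f(\x)-\ip{\nabla f(\x)}{\y}|\le L\|\y\|^2/2 .
\end{equation}
Normalizing a vector $\y\ne0$ at most doubles its distance to the unit vector $\g$:
\begin{equation}\label{eq:normalize}
\bigl\|\y/\|\y\|-\g\bigr\|\le\bigl|1-\|\y\|\bigr|+\|\y-\g\|\le2\|\y-\g\| .
\end{equation}

\section{Classical Algorithms}

\subsection{Directional Preference}\label{sec:dp}
One comparison gives the sign of a directional derivative, unless that derivative is tiny~\cite{KNT,ZL}. We choose the step so that the tolerance does not depend on the length of the direction. For $\delta>0$ and $\w\neq0$, let
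\[
\DP_\delta(\w)=\Oc(\x+r\w,\x),\qquad\text{where } r=\frac{2\gamma\delta}{L\|\w\|^2},
\]
and let $\DP_\delta(0)=1$.

\begin{lemma}\label{lem:dp}
For every $\w\in\R^n$ we have $\DP_\delta(\w)\cdot\ip{\g}{\w}\ge-\delta$.
\end{lemma}

\begin{proof}
Let $\w\ne0$ and $\sigma=\DP_\delta(\w)$. By \eqref{eq:oracle} and \eqref{eq:taylor},
\[
0\le\sigma\bigl(f(\x+r\w)-f(\x)\bigr)\le\sigma r\ip{\nabla f(\x)}{\w}+r\gamma\delta .
\]
Divide by $r\|\nabla f(\x)\|$, which is at least $r\gamma$.
\end{proof}

\subsection{Gradient Estimation}\label{sec:est}

\begin{algorithm}[ht]
\caption{Deterministic Gradient Estimation}\label{alg:est}
\DontPrintSemicolon
Set $\delta=\varepsilon/(4n)$ and $k=\lceil\log_2(4/\varepsilon)\rceil$\;
Set $s_i=\DP_\delta(\e_i)$ for all $i$, and define $\w_i(t)=s_i\e_i-(t/n)\,\s$, where $\s=(s_1,\dots,s_n)$\;
\For{$i=1$ \KwTo $n$}{
  $t_i\leftarrow0$\;
  \lWhile{$\DP_\delta(\w_i(t_i+1))=1$}{$t_i\leftarrow t_i+1$}
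  \For{$j=1$ \KwTo $k$}{
    \lIf{$\DP_\delta(\w_i(t_i+2^{-j}))=1$}{$t_i\leftarrow t_i+2^{-j}$}
  }
}
\Return the normalization of $(s_1t_1,\dots,s_nt_n)$\;
\end{algorithm}

To see the idea of Algorithm~\ref{alg:est}, suppose that all signs are exact. Then $\mu=\ip{\g}{\s/n}$ is the mean of the numbers $|g_i|$, and a query at $\w_i(t)$ compares $|g_i|/\mu$ with $t$. The ratios $|g_i|/\mu$ add up to $n$, so counting upward finds all their integer parts in at most $2n$ queries. Since $\mu\le1/\sqrt n$, an error of $\varepsilon$ in every ratio is a Euclidean error of at most $\varepsilon$ in $\g$. Hence about $\log_2(1/\varepsilon)$ more bits per coordinate suffice. (A unary integer part followed by a binary remainder is the format of a Golomb code~\cite{Golomb}.)

\begin{theorem}\label{thm:est}
Algorithm~\ref{alg:est} always solves Problem~\ref{prob:est}. It makes at most $n\log_2(1/\varepsilon)+7n=O(n\log(1/\varepsilon))$ queries to $\Oc$.
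\end{theorem}

\begin{proof}
Put $a_i=s_ig_i$ and $\mu=\frac1n\sum_ia_i$, so that $\ip{\g}{\w_i(t)}=a_i-t\mu$. Lemma~\ref{lem:dp} gives $a_i\ge-\delta$, and hence $|g_i|-2\delta\le a_i\le|g_i|$. Since $1\le\sum_i|g_i|\le\sqrt n$ and $\delta\le1/(4n)$,
\begin{equation}\label{eq:mu}
2\delta\le\frac1n-2\delta\le\mu\le\frac1{\sqrt n}.
\end{equation}

\emph{Number of queries.} At every moment, $t_i$ is either $0$ or a value of $t$ that received the answer $1$. In both cases Lemma~\ref{lem:dp} gives
\begin{equation}\label{eq:below}
t_i\mu\le a_i+\delta .
\end{equation}
So the while loops terminate, and summing over $i$ gives $\sum_it_i\le n+n\delta/\mu\le3n/2$. The $i$-th while loop makes at most $t_i+1$ queries. The total is therefore at most $n+5n/2+nk\le n\log_2(1/\varepsilon)+7n$. This is $O(n\log(1/\varepsilon))$ because $\log_2(1/\varepsilon)>1/2$.

\emph{Accuracy.} When the while loop ends, the value $t_i+1$ has received the answer $-1$. By induction, the same is true of $t_i+2^{-j}$ after step $j$ of the binary search. Thus $a_i\le(t_i+2^{-k})\mu+\delta$ at the end. Together with \eqref{eq:below} and \eqref{eq:mu}, this gives
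\[
|g_i-\mu s_it_i|=|a_i-t_i\mu|\le2^{-k}\mu+\delta\le\frac{\varepsilon}{2\sqrt n}.
\]
So $\mu\cdot(s_1t_1,\dots,s_nt_n)$ is within $\varepsilon/2$ of $\g$. It is nonzero, and by \eqref{eq:normalize} its normalization, which is the output, is within $\varepsilon$ of $\g$.
\end{proof}

Because the algorithm never fails, Theorem~\ref{thm:est} implies both the constant-probability and the high-probability statements of~\cite[Theorem 3]{TZWZL}. Problem~\ref{prob:est} does not restrict how close the compared points may be. Appendix~\ref{app:radius} shows that the algorithm can nevertheless match the probing radius of~\cite{TZWZL} up to a constant.

\subsection{Gradient Testing}
For testing, we rescale the direction $\vv$ so that the two cases are a constant angle apart.

\begin{theorem}\label{thm:test}
Problem~\ref{prob:test} can be solved with probability at least $2/3$ using $500$ queries, and deterministically using at most $10n$ queries.
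\end{theorem}

\begin{proof}
Let $\theta_0=2\arcsin(\varepsilon/2)<\pi/4$, $\lambda=\tan\theta_0$, and $A=I-(1-\lambda)\vv\vv^\top$. Put $\g'=A\g/\|A\g\|$. Since $A$ is symmetric and $\|A\g\|\ge\lambda$, the test $\DP'_\delta(\w)=\DP_{\lambda\delta}(A\w)$ satisfies Lemma~\ref{lem:dp} with $\g'$ in place of $\g$.

Let $\theta$ and $\theta'$ be the angles that $\g$ and $\g'$ make with $\vv$. If $\theta<\pi/2$, then $\theta'=\arctan(\lambda^{-1}\tan\theta)$; otherwise $\theta'\ge\pi/2$. In the Yes case $\theta\le\theta_0$, so $\theta'\le\pi/4$. In the No case $\sin(\theta/2)>\varepsilon\ge\sin\theta_0$, so $\theta>2\theta_0$. As $\tan2\theta_0\ge2\lambda$, it follows that $\theta'\ge\arctan2>0.35\pi$.

For the deterministic test, run Algorithm~\ref{alg:est} with $\DP'$ and accuracy $1/10$. Its analysis used the oracle only through Lemma~\ref{lem:dp}. Here $k=6$, so at most $9.5n$ queries determine $\theta'$ to within $2\arcsin(1/20)<0.05\pi$, which separates the two cases.

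For the randomized test, draw $\z\sim N(0,I_n)$. Its projection onto a plane containing $\g'$ and $\vv$ has uniform direction, so $\ip{\g'}{\z}$ and $\ip{\vv}{\z}$ differ in sign with probability $\theta'/\pi$, as in hyperplane rounding~\cite{GW}. Moreover, $\DP'_{0.01}(\z)=\sgn\ip{\g'}{\z}$ unless $|\ip{\g'}{\z}|\le0.01$, an event of probability below $0.01$. Hence $\DP'_{0.01}(\z)\ne\sgn\ip{\vv}{\z}$ has probability at most $0.26$ in the Yes case and at least $0.34$ in the No case. Answer Yes if it occurs in fewer than $150$ of $500$ independent trials. By Chebyshev's inequality, the error probability is at most $1/(4\cdot500\cdot0.04^2)<1/3$.
\end{proof}

\section{Quantum Algorithm for Gradient Estimation}
The quantum oracle is the unitary that adds the bit encoding $\Oc(\x,\y)$ to an answer qubit. As in~\cite{TZWZL}, we count only queries and represent query points exactly. Algorithm~\ref{alg:q} follows the plan of~\cite{TZWZL}, also used for halfspaces in~\cite{KNW}: a coherent binary search feeds Jordan's gradient algorithm~\cite{Jordan}. What we shorten is the analysis. Following Kitaev~\cite{Kitaev}, we view the Fourier measurement as measuring eigenvalues of shifts. One second-moment bound then replaces the tail estimates and the perturbation argument.

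\begin{algorithm}[ht]
\caption{Quantum Gradient Estimation}\label{alg:q}
\DontPrintSemicolon
Set $T=\lceil2\cdot10^7n/\varepsilon^2\rceil$ and $\delta=1/T$. Draw $\z\sim N(0,I_n)$ and set $\vu=10\DP_\delta(\z)\,\z$\;
For $\y\in\{0,\dots,T-1\}^n$, define $\tau(\y)$ as the left endpoint after $m=\lceil\log_2(2nT^2)\rceil$ bisections of $[-nT,nT]$, where at a midpoint $t$ the right half is kept exactly when $\DP_\delta(\y-t\vu)=1$\;
Prepare the state with amplitudes $\psi(\y)=T^{-n/2}e^{i\tau(\y)}$ by computing $\tau$ in superposition, applying the phase, and uncomputing\;
Measure in the Fourier basis $\chi_{\vb}(\y)=T^{-n/2}e^{i\ip{\vb}{\y}}$, where $\vb\in\bigl(\frac{2\pi}{T}\mathbb Z\cap(-\pi,\pi]\bigr)^n$\;
\Return $\vb/\|\vb\|$ (or $\e_1$ if $\vb=0$)\;
\end{algorithm}

\begin{theorem}\label{thm:quantum}
Algorithm~\ref{alg:q} makes $2m+1=O(\log(n/\varepsilon))$ quantum queries and solves Problem~\ref{prob:est} with probability at least $2/3$. Failure probability $\eta<1/3$ can be reached with $O(\log(n/\varepsilon)\log(1/\eta))$ queries.
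\end{theorem}

\begin{proof}
With probability at least $0.9$, the standard normal variable $\ip{\g}{\z}$ has absolute value in $[0.1,10]$. Fix such a $\z$. By Lemma~\ref{lem:dp}, $\mu=\ip{\g}{\vu}\in[1,100]$. Put $\p=\g/\mu$, so that $|\ip{\p}{\y}|\le nT$ and $\ip{\g}{\y-t\vu}=\mu(\ip{\p}{\y}-t)$. By the same lemma, the search interval always comes within $\delta$ of $\ip{\p}{\y}$. Its final length is at most $\delta$, so $|\tau(\y)-\ip{\p}{\y}|\le2/T$.

Define the shift $(S_j\psi)(\y)=\psi(\y+\e_j\bmod T)$. The quantity $T^{n/2}|(S_j\psi)(\y)-e^{ip_j}\psi(\y)|$ is at most $4/T$ when $y_j<T-1$, and at most $2$ on the remaining $1/T$ fraction of the grid. Since $S_j\chi_{\vb}=e^{ib_j}\chi_{\vb}$, Parseval's identity gives
\[
\E\,|e^{ib_j}-e^{ip_j}|^2=\|S_j\psi-e^{ip_j}\psi\|^2\le\frac{16}{T^2}+\frac4T\le\frac5T .
\]
We have $|b_j-p_j|\le\pi+1$, and $|\alpha|\le6|\sin(\alpha/2)|=3|e^{i\alpha}-1|$ for $|\alpha|\le\pi+1$. Therefore $\E\|\mu\vb-\g\|^2\le10^4\cdot45n/T\le\varepsilon^2/40$. By Markov's inequality, $\|\mu\vb-\g\|\le\varepsilon/2$ with probability at least $0.9$. By \eqref{eq:normalize}, the algorithm succeeds with probability at least $0.81$.

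For the last claim, make $O(\log(1/\eta))$ independent runs at accuracy $\varepsilon/3$. By Hoeffding's inequality, a strict majority succeed with probability at least $1-\eta$. In that event some output is within $2\varepsilon/3$ of a strict majority of the outputs, and every such output is within $\varepsilon$ of $\g$.
\end{proof}

\section{Lower Bound on Gradient Estimation}
Optimality follows from the usual counting argument~\cite{KMT,TZWZL}. We apply it to the uniform measure on the sphere, so no packing has to be constructed.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. A classical algorithm that solves Problem~\ref{prob:est} with probability at least $2/3$ using at most $q$ queries has $q\ge(n-1)\log_2(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Take $f(\y)=\gamma\ip{\g}{\y}$ with $\g$ uniform on the unit sphere, and answer $1$ on ties. Once its random seed is fixed, the algorithm has at most $2^q$ possible outputs. An output is correct only if its angle to $\g$ is at most $\arcsin\varepsilon$. For a fixed output this has probability $J(\varepsilon)/(2J(1))$, where, substituting $\sin\theta=ru$,
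\[
J(r)=\int_0^{\arcsin r}\sin^{n-2}\theta\,d\theta=r^{n-1}\int_0^1\frac{u^{n-2}\,du}{\sqrt{1-r^2u^2}}\le r^{n-1}J(1).
\]
A union bound and an average over the seed give $2/3\le2^q\varepsilon^{n-1}/2$.
\end{proof}

\section{Conclusions}
Optimal gradient estimation by comparisons needs neither randomness nor a preliminary estimate with constant overlap. The mean absolute coordinate is large enough that all coordinates together measure $n$ units. It is also small enough that an error of $\varepsilon$ units in each coordinate is harmless. Theorems~\ref{thm:est} and~\ref{thm:lower} place the deterministic and the randomized complexity between $(n-1)\log_2(1/\varepsilon)$ and $n\log_2(1/\varepsilon)+7n$. It would be interesting to know whether an equally short argument works when $L/\gamma$ is unknown, a setting studied for convex preferences in~\cite{SX}.

\appendix
\section{Gradient Estimation with a Fixed Probing Radius}\label{app:radius}
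The estimator of~\cite{TZWZL} compares $\x$ with points at distance as small as $\frac{2\gamma}{L}\min\{\frac1n,\frac{\varepsilon}{400\sqrt n}\}$. The following variant uses one radius, which is at least a quarter of that distance. It is not needed for any theorem above.

\begin{proposition}
Run Algorithm~\ref{alg:est} with $\delta=\min\{\frac1{4n},\frac{\varepsilon}{20\sqrt n}\}$, normalizing every nonzero direction before passing it to $\DP_\delta$. Then all probes are at distance $2\gamma\delta/L$ from $\x$, and Problem~\ref{prob:est} is solved with at most $n\log_2(1/\varepsilon)+8n$ queries.
\end{proposition}

\begin{proof}
The bound \eqref{eq:mu} is unchanged. The test at $\w_i(t)$ now has tolerance $\delta\|\w_i(t)\|\le\delta(1+t/\sqrt n)$. Since $\delta\le\mu/2$, inequality \eqref{eq:below} is replaced by $t_i\mu/2\le a_i+\delta$. Hence $\sum_it_i\le3n$, and there are at most $n(k+5)$ queries. The accuracy argument gives
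\[
|a_i-t_i\mu|\le2^{-k}\mu+2\delta+\delta t_i/\sqrt n .
\]
The vector of these errors has norm at most $2^{-k}+2\delta\sqrt n+3\delta\sqrt n\le\varepsilon/2$, and \eqref{eq:normalize} finishes the proof.
\end{proof}

\end{document}
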